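\documentclass{article}

\RequirePackage{natbib}
\RequirePackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\proba}{\mathbb{P}}
\newcommand{\No}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Info}{\mathcal{I}}
\newcommand{\Bound}{\mathcal{C}}
\newcommand{\Mset}{\mathcal{M}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ulow}{\underline{u}}
\newcommand{\uupp}{\overline{u}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\pop}{o_{\proba}}
\newcommand{\convproba}{\xrightarrow{\proba}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\newcommand{\lead}[1]{\vspace{0.25em}\par\noindent\textsc{#1~}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
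\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{Asymptotic optimality of the myopic design and normality of the posterior distribution for piecewise linear regression and other bi-Lipschitz models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Bayesian inference when each design point is chosen in view of the past observations. In piecewise linear regression the optimal design charges the unknown break-points, which is exactly where the likelihood is not differentiable. We therefore work with any finite-dimensional model that is Lipschitz for the Hellinger distance, uniformly in the design point, and bi-Lipschitz under one reference design. The prior density is bounded, lower semicontinuous and compactly supported. We compute up to $o(1)$ the largest expected Shannon information that $n$ sequential experiments can provide, and we prove that the myopic rule attains it. We also prove that every design which attains it satisfies a Bernstein--von Mises theorem with the locally D-optimal covariance matrix, in probability when the true parameter is drawn from the prior. Normality is deduced from the stability of the logarithmic Sobolev inequality, without expanding the likelihood of the sample. For Gaussian piecewise linear regression with separated interior break-points and non-vanishing changes of slope, such designs send a fixed proportion of their points towards each break-point, but only a vanishing proportion within $O(n^{-1/2})$ of it. In the two-phase model with one zero phase, plugging the MLE into the D-optimal design after a fixed pilot experiment is inconsistent with positive probability.

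\noindent\textit{keywords:} sequential design; posterior distribution; asymptotic distribution; D-optimality; MLE; piecewise regression.
\end{abstract}

\section{Introduction}\label{sec:intro}
Our motivating example is the continuous piecewise linear regression with $k$ break-points $\ulow<u_1<\dots<u_k<\uupp$. The observation made at the design point $t_i\in[\ulow,\uupp]$ is
\begin{align}\label{eq.model}
X_i=\mu(\eta,t_i)+\xi_i,\qquad \mu(\eta,t)=\beta_0+\beta_1t+\sum_{j=1}^k\gamma_j\,(t-u_j)\one_{\{t\leqslant u_j\}},
\end{align}
where the errors $\xi_i$ are independent $\No(0,\sigma^2)$ variables and every $\gamma_j$ is non zero. The vector $\eta$ collects the unknown regression parameters, and $\theta=(\eta,\sigma^2)$. Either $\beta_0$ and $\beta_1$ are unknown, and there are $p=k+1$ free phases, or they are known to be zero, and there are $p=k$.

The case $k=p=1$ describes the effect of temperature on the demand for heating. \citet{Launay} studied the asymptotic normality of its posterior distribution and of its maximum likelihood estimator (MLE), for design points that are given in advance and have a continuous limiting density. Following \citet{Sylwester} and \citet{Feder}, they regularise the likelihood through a \emph{pseudo-problem}, in which the observations close to the break-point are deleted. This is harmless because there are few such observations.

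When the design point is a dose, or the temperature of a test chamber, the experimenter can choose it. The locally D-optimal design then has atoms at the break-points (see Section~\ref{sec:piecewise}, and \citealp{Dette}, for designs for free-knot splines). These are unknown and must be approached sequentially. A good design thus puts a fixed share of the sample close to the singularities of the likelihood, at places which depend on the errors. We want to know whether the optimal precision can be reached, and whether the posterior distribution is still asymptotically Gaussian.

The standard Bayesian rule is \emph{myopic}: it picks the next experiment so as to maximise the expected gain of Shannon information \citep{Lindley,MacKay}. Its asymptotic D-optimality was studied by \citet{Paninski}, and \citet{Kujala} proved almost sure results on the local posterior covariance and on the posterior entropy. These are the closest works to ours. The frequentist counterpart plugs the current MLE into the locally optimal design \citep{Chaudhuri,Freise}. All these analyses rest on a Taylor expansion in $\theta$ which is uniform over the design points, and no such expansion exists for \eqref{eq.model}. The posterior normality results of \citet{Du} for adaptively collected data concern smooth models, and those of \citet{Brunel} for non-smooth likelihoods concern log-concave posteriors without adaptive sampling. \citet{Lan} treat adaptive sampling at a jump, where the rates are different.

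A related question is how much the myopic rule loses against a policy planned over the whole horizon, to which much computational effort is now devoted \citep{Foster,Rainforth}. For finite parameter sets, \citet{Chen} give guarantees up to multiplicative factors.

In this paper we show that the total loss is $o(1)$, out of a total information of order $\log n$, under Lipschitz conditions alone. We also show that the mean squared distance from the posterior distribution to a Gaussian distribution is bounded, up to a universal factor and a vanishing term, by the information that the design has failed to collect. Optimality therefore forces normality. This reverses the usual order of the argument, and we never need to know where the design puts its points. For model \eqref{eq.model} we find out afterwards that an optimal design keeps away from the immediate neighbourhood of the break-points, so that it builds a pseudo-problem by itself.

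The general setting is the following. The design space $T$ and the sample space are standard Borel spaces, and $\Theta$ is a bounded open subset of $\R^d$. An experiment at $t\in T$ returns an observation with density $f(x|t,\theta)$ with respect to a $\sigma$-finite measure $\nu$. The function $f$ is jointly measurable, and we put $s_{t,\theta}=f(\cdot|t,\theta)^{1/2}\in L^2(\nu)$. A \emph{design} is a sequence of Markov kernels giving the law of $t_{n+1}$ given $\F_n=\sigma(t_{1:n},X_{1:n})$. We write $\proba_\theta$ for the law of the data under $\theta$, $\proba$ for the joint law when $\theta$ is drawn from the prior density $\pi$, and $\pi_n$ for the posterior density given $\F_n$. We make three assumptions, in which $L$ is a constant.

\lead{Assumption (A1).} $\|s_{t,\theta}-s_{t,\theta'}\|\leqslant L|\theta-\theta'|$ for all $t\in T$ and $\theta,\theta'\in\Theta$.

\lead{Assumption (A2).} The density $\pi$ is bounded and lower semicontinuous on $\R^d$, and its support $K$ is a compact subset of $\Theta$.

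\lead{Assumption (A3).} There is a probability measure $\lambda$ on $T$ such that
\[
\int\|s_{t,\theta}-s_{t,\theta'}\|^2\,\lambda(\mathrm{d}t)\geqslant L^{-2}|\theta-\theta'|^2\qquad\text{for all }\theta,\theta'\in K .
\]

\lead{Remark 1.} Assumption (A2) allows the uniform prior on any open set whose closure lies in $\Theta$. Assumption (A3) is an identifiability condition. The measure $\lambda$ appears only in the proofs, and the design is never required to sample from it.

\lead{Remark 2.} By (A1) and Rademacher's theorem for maps with values in a Hilbert space, $\theta\mapsto s_{t,\theta}$ has a derivative $\dot s_{t,\theta}$ outside a null set. This set depends on $t$: in model \eqref{eq.model} it consists of the parameters having a break-point at $t$. The Fisher information matrix is $I_t(\theta)=4\int\dot s_{t,\theta}\dot s_{t,\theta}^\top\ud\nu\leqslant4L^2\Id$, and we set it to zero on the null set.

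\lead{Remark 3.} Choose a countable set $T_0\subset T$ such that the functions $I_t(\cdot)$, $t\in T_0$, are dense in $\{I_t(\cdot),\,t\in T\}$ for the $L^1(\Theta)$ norm. Let $\Mset(\theta)$ be the closed convex hull of $\{I_t(\theta),\,t\in T_0\}$. Up to a null set of parameters, it does not depend on $T_0$. The \emph{locally D-optimal information matrix} is
\[
M(\theta)=\operatorname*{arg\,max}_{A\in\Mset(\theta)}\det A .
\]
Lemma~\ref{lemma.M} shows that it is well defined and uniformly positive definite for $\pi$-almost every $\theta$.

\vspace{0.25em}\par
Section~\ref{sec:bayes} contains the general results. Section~\ref{sec:piecewise} describes the optimal designs for model \eqref{eq.model}, and Section~\ref{sec:plugin} shows that the plug-in designs fail there. A discussion follows in Section~\ref{sec:discussion}. Complete proofs are given in Section~\ref{sec:proofs}, and the lemmas that they use are gathered in Section~\ref{sec:technical}.

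\lead{Notations.} We write $|\cdot|$ for the Euclidean and operator norms, $\|\cdot\|$ for $L^2$ norms, $\TV(P,Q)=\sup_A|P(A)-Q(A)|$, and $\KL$ for the Kullback--Leibler divergence. A density $\rho$ on $\R^d$ has entropy $H(\rho)=-\int\rho\log\rho$ and, when $\sqrt\rho$ is in the Sobolev space $W^{1,2}(\R^d)$, Fisher matrix $J(\rho)=4\int\nabla\!\sqrt\rho\,(\nabla\!\sqrt\rho)^\top$. The binary entropy function is $H_2$. In the expression $2\pi e$, the letter $\pi$ is the number. Constants $C$ depend only on the model and the prior. Standard facts of information theory are used freely \citep[see][]{Cover}.

\section{Bayesian optimality and asymptotic normality}\label{sec:bayes}
The expected information provided by the first $n$ experiments of a design is the mutual information between $\theta$ and $\F_n$,
\[
\Info_n=H(\pi)-\esp H(\pi_n).
\]
We compare it with
\begin{align}\label{eq.bound}
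\Bound_n=\frac d2\log\frac{n}{2\pi e}+H(\pi)+\frac12\int\log\det M(\theta)\,\pi(\theta)\ud\theta .
\end{align}
When $T$ is a single point, this is the expression found by \citet{Clarke} for smooth i.i.d. models.

\subsection{Information and normality of the posterior distribution}
\begin{theorem}\label{theo.bound}
There is a universal constant $\kappa>0$ with the following property. Under Assumptions (A1)--(A3), there is a sequence $\epsilon_n\to0$, depending only on the model and the prior, such that for every design and every $n\geqslant1$
\begin{align}\label{eq.stability}
\kappa\,\esp\Big[\inf_{m\in\R^d}\TV\Big(\pi_n,\No\big(m,(nM(\theta))^{-1}\big)\Big)^2\Big]\leqslant\Bound_n-\Info_n+\epsilon_n .
\end{align}
In particular $\Info_n\leqslant\Bound_n+\epsilon_n$ for every design.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{theo.bound}]
The expected Fisher matrix of the posterior density is additive along any design, and the logarithmic Sobolev inequality turns this into a lower bound for the entropy. This part of the argument is due to \citet{Efroimovich}; see also \citet{Aras}. We localise it by revealing a noisy copy of $\theta$, and we keep the deficit in the inequality, which controls the distance to the Gaussian family by a theorem of \citet{DEFFL}. The complete proof is in Section~\ref{subsec:proof2}.
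\end{proof}

\subsection{The myopic design}
For a distribution $\rho$ on $\Theta$, let $G(\rho,t)$ be the mutual information between $\theta\sim\rho$ and one observation at $t$. The expected gain of a design at time $n$ is $g_n=\esp[G(\pi_n,t_{n+1})\,|\,\F_n]$. We call the design \emph{asymptotically myopic} if, for a deterministic sequence $\alpha_n\to0$ in $[0,1]$,
\begin{align}\label{eq.myopic}
g_n\geqslant(1-\alpha_n)\sup_{t\in T}G(\pi_n,t)\qquad\text{a.s., for all }n .
\end{align}
The exact myopic rule has $\alpha_n=0$. The definition also leaves room for a pilot phase and for approximate maximisation. The next theorem is our main result.

\begin{theorem}\label{theo.myopic}
Under Assumptions (A1)--(A3), every asymptotically myopic design satisfies $\Info_n=\Bound_n+o(1)$. Consequently, if $\Info_n^{\max}$ is the supremum of the expected information over all designs with horizon $n$, then as $n\to+\infty$
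\[
\Info_n^{\max}=\Bound_n+o(1),\qquad \Info_n^{\max}-\Info_n\to0 .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{theo.myopic}]
The chosen experiment is asymptotically at least as informative as any fixed one, and a fixed experiment is regular at almost every $\theta$. We deduce from this that the shortfall $\Delta_n=\Bound_n-\Info_n$ satisfies
\begin{align}\label{eq.restoring}
n\,\esp g_n\geqslant\frac d2+\Delta_n-o(1).
\end{align}
Since $\Bound_n$ grows by at most $d/(2n)$ at step $n$, a design which has fallen behind catches up. The complete proof is in Section~\ref{subsec:proof2}.
\end{proof}

\subsection{From optimality to the Bernstein--von Mises theorem}
Consider a sequence of designs, the $n$-th of which is run until time $n$. We call it \emph{efficient} if $\Bound_n-\Info_n\to0$. By Theorem~\ref{theo.myopic}, this covers both a single asymptotically myopic design and the designs which are optimal for each horizon. Let $\widetilde\theta_n$ be the vector of the posterior medians of the coordinates of $\theta$.

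\begin{corollary}\label{cor.bvm}
Under Assumptions (A1)--(A3), for every efficient sequence of designs, as $n\to+\infty$,
\begin{align}\label{eq.bvm}
\TV\Big(\pi_n,\No\big(\widetilde\theta_n,(nM(\theta))^{-1}\big)\Big)\convproba0 .
\end{align}
Moreover, for every bounded continuous function $F$ on $\R^d$,
\begin{align}\label{eq.estimator}
\int\Big|\esp_\theta F\big(\sqrt n(\widetilde\theta_n-\theta)\big)-\int F\ud\No\big(0,M(\theta)^{-1}\big)\Big|\,\pi(\theta)\ud\theta\to0 .
\end{align}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor.bvm}]
The first claim follows from \eqref{eq.stability}. The second uses the near invariance of the prior under shifts of order $n^{-1/2}$, a classical device \citep[see][]{LeCam}. The details are in Section~\ref{subsec:proof2}.
\end{proof}

In frequentist terms, both approximations hold under $\proba_\theta$ for all $\theta$ outside a set, depending on $n$, whose prior probability tends to zero. In this generality they cannot hold at every parameter.

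\begin{proposition}\label{prop.exception}
There are a model with $d=3$ and a prior satisfying (A1)--(A3), an asymptotically myopic design, and a parameter $\theta_0$ with a neighbourhood $U$ on which $\pi$ is a positive constant, such that $\proba_{\theta_0}(\int_U\pi_n\to0)>0$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop.exception}]
The construction is given in Section~\ref{subsec:proof2}.
\end{proof}

\section{Efficient designs for piecewise linear regression}\label{sec:piecewise}
We return to model \eqref{eq.model}, with $T=[\ulow,\uupp]$ and $d=2p+1$. In this section $\Theta$ is a bounded open set whose closure is contained in
\begin{align}\label{eq.identifiable}
\{\ulow<u_1<\dots<u_k<\uupp,\quad \gamma_1\cdots\gamma_k\neq0,\quad\sigma^2>0\}.
\end{align}
We put $u_0=\ulow$ and $u_{k+1}=\uupp$, so that the free phases are the intervals $[u_{j-1},u_j]$ for $1\leqslant j\leqslant p$. Let $F_n$ be the empirical measure of $t_1,\dots,t_n$.

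\begin{theorem}\label{theo.piecewise}
For model \eqref{eq.model} with such a set $\Theta$ and a prior satisfying (A2), Assumptions (A1) and (A3) hold. Every efficient sequence of designs, and in particular the myopic design, satisfies \eqref{eq.bvm} and \eqref{eq.estimator} and has the two following properties.
\begin{enumerate}
\item[(i)] For $1\leqslant j\leqslant p$ and every small enough fixed $\delta>0$,
\[
F_n([u_{j-1},u_{j-1}+\delta])\convproba\frac1{2p},\qquad F_n([u_j-\delta,u_j])\convproba\frac1{2p}.
\]
\item[(ii)] For $1\leqslant j\leqslant k$ and every fixed $R>0$,
\[
F_n\big([u_j-Rn^{-1/2},\,u_j+Rn^{-1/2}]\big)\convproba0 .
\]
\end{enumerate}
The diagonal entry of $M(\theta)^{-1}$ corresponding to $u_j$ is $4p\sigma^2/\gamma_j^2$ if both adjacent phases are free, and $2p\sigma^2/\gamma_j^2$ otherwise.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{theo.piecewise}]
By \eqref{eq.bvm} the log-likelihood is asymptotically quadratic. A positive proportion of points within $O(n^{-1/2})$ of a break-point would make it rough, and this gives (ii). A Taylor expansion then becomes possible and identifies the limit of the design. The complete proof is in Section~\ref{subsec:proof3}.
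\end{proof}

The design points thus converge to the break-points, but more slowly than the estimator does. For the model of \citet{Launay}, half of the points go to $\ulow$ and half approach the threshold $u$ from the left. The asymptotic variance for $u$ is $2\sigma^2/\gamma^2$, against $4\sigma^2(\uupp-\ulow)/\{\gamma^2(u-\ulow)\}$ for uniformly spread temperatures.

\section{Failure of the plug-in designs}\label{sec:plugin}
Property (i) suggests sampling at the current estimate of a break-point. Property (ii) rules this out for the Bayes estimator. Let $\widetilde u_{j,n}$ be the posterior median of $u_j$ at time $n$.

\begin{corollary}\label{cor.plugin}
In the setting of Theorem~\ref{theo.piecewise}, consider a single design for which, for some $j$, the proportion of indices $i\leqslant n$ with $t_i=\widetilde u_{j,i-1}$ does not tend to zero in $\proba$-probability. Then this design is not efficient.
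\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor.plugin}]
Suppose that the design is efficient. By \eqref{eq.estimator}, $\sqrt i\,(\widetilde u_{j,i-1}-u_j)$ is bounded in probability. Given $\delta>0$, there is therefore an $R$ such that $\proba(|\widetilde u_{j,i-1}-u_j|>Rn^{-1/2})\leqslant\delta$ whenever $\delta n\leqslant i\leqslant n$. By Theorem~\ref{theo.piecewise}(ii), the expected proportion in the statement is at most $2\delta+o(1)$, a contradiction.
\end{proof}

With the MLE the failure is more serious, and resembles the incomplete learning found by \citet{Lai} in adaptive control. Take $k=p=1$, so that $\mu(\eta,t)=\gamma(t-u)\one_{\{t\leqslant u\}}$. Let $(\widehat\gamma_n,\widehat u_n)$ be any least squares solution in $\R\times[\ulow,\uupp]$.

\begin{proposition}\label{prop.mle}
Fix $\theta=(\gamma,u,\sigma^2)$ in \eqref{eq.identifiable}. Let $t_1,\dots,t_m$ be a fixed pilot design which contains $\ulow$ and a point of $(\ulow,u)$. Suppose that $t_{n+1}\in\{\ulow,\widehat u_n\}$ for all $n\geqslant m$, the choice being made by any rule. Then for every $u^*\in(u,\uupp)$,
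\[
\proba_\theta\big(\widehat u_n\geqslant u^*\text{ for all }n\geqslant m\big)>0 .
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop.mle}]
An observation made at $\widehat u_n$ does not discriminate between the break-points lying to its left, so an overestimate need never be corrected. The complete proof is in Section~\ref{subsec:proof4}.
\end{proof}

\section{Discussion}\label{sec:discussion}
Under (A1)--(A3), planning ahead brings no asymptotic gain in expected information over the myopic rule, even in the constant term. Any design which collects this information, up to $o(1)$, has an asymptotically Gaussian posterior distribution under $\proba$, with the covariance of the D-optimal design for the true parameter. Neither statement needs differentiability to be uniform in the design point.

For piecewise linear regression, the pseudo-problem was a device of proof, since one cannot delete a neighbourhood of an unknown point. Theorem~\ref{theo.piecewise} shows that an efficient design must leave such a neighbourhood nearly empty, and that the myopic rule does so unprompted. A comparable displacement is introduced deliberately by \citet{Girotti} for quantum measurements, where the square root of the likelihood also has a kink at the apparently best setting.

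Our results have three limitations. First, convergence holds in probability under the prior, which is weaker than the almost sure convergence obtained by \citet{Kujala} for smooth models. Proposition~\ref{prop.exception} shows that exceptional parameters exist in general; we do not know whether there are any for the exact myopic rule in model \eqref{eq.model}. Second, Assumption (A3) excludes priors whose support reaches vanishing changes of slope or merging break-points. Third, we give no rate in Theorem~\ref{theo.myopic}, and we do not determine the width of the neighbourhood that the design avoids.

\section{Extensive proofs}\label{sec:proofs}
\subsection{Proofs of Section~\ref{sec:bayes}}\label{subsec:proof2}
\begin{proof}[\underline{Proof of Theorem~\ref{theo.bound}}]
Fix a design. It is a sequence of kernels, so it can be run under any prior. For a density $\rho$ bounded by a multiple of $\pi$, write $\esp_\rho$ for the corresponding expectation and $\rho_n$ for the posterior density, and put
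\[
\Delta_n(\rho)=\esp_\rho\Big[H(\rho_n)+\frac12\log\det\frac{nM(\theta)}{2\pi e}\Big],\qquad
D(\rho_n)=\inf_m\TV\Big(\rho_n,\No\big(m,(nM(\theta))^{-1}\big)\Big).
\]
The expected entropies are finite by Lemma~\ref{lemma.crude}, and $\Delta_n(\pi)=\Bound_n-\Info_n$. All the error terms below are uniform over designs.

\lead{Step 1: smooth priors.} Suppose that $\sqrt\rho\in C_c^\infty(\Theta)$. Let $Y=\theta+\delta Z$, where $\delta>0$ and $Z$ is a standard Gaussian vector independent of everything else. Let $\rho^Y$ be the density of $\theta$ given $Y$, and $\rho_n^Y$ its density given $Y$ and $\F_n$. Put
\[
B=\esp_\rho[M(\theta)^{-1}|\,Y],\qquad\zeta=|B-M(\theta)^{-1}| .
\]
By Lemma~\ref{lemma.M}, $C^{-1}\Id\leqslant B\leqslant C\,\Id$. Approximating $M^{-1}$ in $L^2(\rho)$ by bounded continuous functions shows that $\esp_\rho\zeta\to0$ as $\delta\to0$.

Given $Y$, we are running the same design with the prior $\rho^Y$, whose square root is in $C_c^\infty(\Theta)$, and $B$ is a fixed matrix. Also $\esp_\rho\tr J(\rho^Y)=\tr J(\rho)+d\delta^{-2}$. Lemma~\ref{lemma.fisher} and then Lemma~\ref{lemma.M} give
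\begin{align}\label{eq.trace}
\esp_\rho\tr\big(BJ(\rho_n^Y)\big)=\esp_\rho\tr\big(BJ(\rho^Y)\big)+\sum_{i=1}^n\esp_\rho\tr\big(BI_{t_i}(\theta)\big)\leqslant C_{\rho,\delta}+n(d+C\,\esp_\rho\zeta).
\end{align}
Apply \eqref{eq.lsi} to the image of $\rho_n^Y$ under the linear map $\sqrt n\,B^{-1/2}$. This yields
\begin{align}\label{eq.lsiapplied}
\kappa_0\inf_m\TV\big(\rho_n^Y,\No(m,B/n)\big)^2\leqslant\frac{\tr(BJ(\rho_n^Y))}{2n}-\frac d2+H(\rho_n^Y)+\frac12\log\det\frac{nB^{-1}}{2\pi e}.
\end{align}
By Pinsker's inequality,
\begin{align}\label{eq.pinsker}
\esp_\rho H(\rho_n^Y)=\esp_\rho H(\rho_n)-\esp_\rho\KL(\rho_n^Y,\rho_n)\leqslant\esp_\rho H(\rho_n)-2\,\esp_\rho\TV(\rho_n^Y,\rho_n)^2 .
\end{align}
Replacing $B$ by $M(\theta)^{-1}$ changes the log-determinant in \eqref{eq.lsiapplied} by at most $C\zeta$, and moves $\No(m,B/n)$ by at most $C\zeta$ in total variation. Take expectations in \eqref{eq.lsiapplied}, and use \eqref{eq.trace}, \eqref{eq.pinsker} and the triangle inequality. With $\kappa_1=\min(\kappa_0,2)/3$ we get
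\[
\kappa_1\,\esp_\rho D(\rho_n)^2\leqslant\Delta_n(\rho)+C\,\esp_\rho\zeta+C_{\rho,\delta}/n .
\]
Since $\delta$ is arbitrary,
\begin{align}\label{eq.smoothcase}
\kappa_1\,\esp_\rho D(\rho_n)^2\leqslant\Delta_n(\rho)+o(1).
\end{align}

\lead{Step 2: general priors.} Because $\sqrt\pi$ is lower semicontinuous, there are functions $\varphi\in C_c^\infty(\Theta)$ with $0\leqslant\varphi\leqslant\sqrt\pi$ for which $\epsilon=1-\int\varphi^2$ is positive and arbitrarily small. Write $\pi=(1-\epsilon)\rho+\epsilon\rho'$ with $\rho=\varphi^2/(1-\epsilon)$. The density $\rho'$ is supported in $K$ and bounded by $C/\epsilon$. Lemmas~\ref{lemma.M} and~\ref{lemma.crude} therefore give $\Delta_n(\rho')\geqslant-C\log(C/\epsilon)$.

Let $\iota$ indicate the component from which $\theta$ is drawn. The density $\pi_n^\iota$ of $\theta$ given $\iota$ and $\F_n$ is $\rho_n$ or $\rho_n'$. As in \eqref{eq.pinsker},
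\[
\Delta_n(\pi)\geqslant(1-\epsilon)\Delta_n(\rho)+\epsilon\Delta_n(\rho')+2\,\esp\TV(\pi_n^\iota,\pi_n)^2 .
\]
By the triangle inequality,
\[
\esp D(\pi_n)^2\leqslant\epsilon+2(1-\epsilon)\,\esp_\rho D(\rho_n)^2+2\,\esp\TV(\pi_n^\iota,\pi_n)^2 .
\]
Together with \eqref{eq.smoothcase}, these inequalities give, for $\kappa=\kappa_1/2$,
\[
\kappa\,\esp D(\pi_n)^2\leqslant\Delta_n(\pi)+C\epsilon\log(C/\epsilon)+o(1).
\]
Letting $n\to+\infty$ and then $\epsilon\to0$ proves the theorem.
\end{proof}

\begin{proof}[\underline{Proof of Theorem~\ref{theo.myopic}}]
Write $\Delta_n=\Delta_n(\pi)$. Since $t_{n+1}$ is independent of $\theta$ given $\F_n$, the chain rule gives
\begin{align}\label{eq.chain}
\Info_{n+1}-\Info_n=\esp H(\pi_n)-\esp H(\pi_{n+1})=\esp g_n .
\end{align}

\lead{Step 1: the posterior variance is of order $1/n$.} The sequence $V_n=\esp\tr\cov(\pi_n)$ is non increasing. Let $\theta,\theta'$ be independent draws from a distribution $\rho$ on $K$, and let $\bar f$ be the predictive density at $t$. The divergence dominates the squared Hellinger distance, so
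\[
G(\rho,t)\geqslant\esp\|s_{t,\theta}-\bar f^{1/2}\|^2\geqslant\esp\|s_{t,\theta}-\esp s_{t,\theta}\|^2=\frac12\,\esp\|s_{t,\theta}-s_{t,\theta'}\|^2 .
\]
Integrating with respect to $\lambda$ and using (A3), we get $\sup_tG(\rho,t)\geqslant L^{-2}\tr\cov(\rho)$. By \eqref{eq.myopic}, $\esp g_n\geqslant V_n/(2L^2)$ for $n$ large enough.

Gaussian distributions maximise the entropy for a given variance, so Jensen's inequality gives $\esp H(\pi_n)\leqslant\frac d2\log V_n+C$. Theorem~\ref{theo.bound} gives $\esp H(\pi_{2n})\geqslant-\frac d2\log n-C$. Summing \eqref{eq.chain} from $n$ to $2n-1$, we find
\[
\frac{nV_{2n}}{2L^2}\leqslant\esp H(\pi_n)-\esp H(\pi_{2n})\leqslant\frac d2\log(nV_n)+C .
\]
Hence $2nV_{2n}\leqslant\frac12nV_n+C$ for $n$ large enough. The sequence $nV_n$ is thus bounded along the powers of two, and by monotonicity
\begin{align}\label{eq.tight}
\sup_nnV_n<+\infty .
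\end{align}
In the rest of this proof $C$ may depend on this supremum.

\lead{Step 2: comparison with fixed experiments.} Let $\varpi_n$ be the image of $\pi_n$ under $y\mapsto\sqrt n(y-\theta)$, where $\theta$ is the true parameter. Fix $R\geqslant1$. Let $q_n$ be the $\varpi_n$-mass of the ball $\{|h|\leqslant R\}$, and let $\varpi_n^{\rm in}$ and $\varpi_n^{\rm out}$ be $\varpi_n$ conditioned on this ball and on its complement. Terms of weight zero are to be omitted. By \eqref{eq.tight}, the variable $w_n=\int|h|^2\varpi_n(h)\ud h$ satisfies
\begin{align}\label{eq.outside}
\esp w_n=2nV_n\leqslant C,\qquad\esp(1-q_n)\leqslant CR^{-2}.
\end{align}

The map $\rho\mapsto G(\rho,t)$ is concave and non negative. Hence $G(\pi_n,t)$ is at least $q_n$ times the gain for $\pi_n$ conditioned on the ball of centre $\theta$ and radius $Rn^{-1/2}$. This holds for every realisation, so it does not matter that the ball depends on $\theta$.

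Almost surely, $\theta$ is a point of differentiability for all $t\in T_0$, and $M(\theta)$ is a limit of finite convex combinations of the matrices $I_t(\theta)$, $t\in T_0$. Apply Lemma~\ref{lemma.gain} to each point of such a combination, average, and use \eqref{eq.myopic}. Since $\tr\cov(\varpi_n^{\rm in})\leqslant R^2$, we obtain
\[
\liminf_{n\to+\infty}\Big[ng_n-\frac{q_n}2\tr\big(M(\theta)\cov(\varpi_n^{\rm in})\big)\Big]\geqslant0\qquad\text{a.s.}
\]
The bracket is at least $-CR^2$, so Fatou's lemma gives, for fixed $R$,
\begin{align}\label{eq.fatou}
n\,\esp g_n\geqslant\frac12\,\esp\Big[q_n\tr\big(M(\theta)\cov(\varpi_n^{\rm in})\big)\Big]-o(1).
\end{align}

\lead{Step 3: from variance to entropy.} For a density $\rho$, put $\mathcal{E}(\rho)=H(\rho)+\frac12\log\det\{M(\theta)/(2\pi e)\}$. Then $\esp\,\mathcal{E}(\varpi_n)=\Delta_n$. The divergence from $\rho$ to the Gaussian distribution with the same mean and with covariance $M(\theta)^{-1}$ is non negative, which reads
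\begin{align}\label{eq.maxent}
\frac12\tr\big(M(\theta)\cov(\rho)\big)\geqslant\frac d2+\mathcal{E}(\rho).
\end{align}
The two conditioned densities have disjoint supports, so
\[
q_n\,\mathcal{E}(\varpi_n^{\rm in})=\mathcal{E}(\varpi_n)-H_2(q_n)-(1-q_n)\,\mathcal{E}(\varpi_n^{\rm out}).
\]
We have $H_2(q_n)\leqslant2\sqrt{1-q_n}$. The second moment of $\varpi_n^{\rm out}$ is at most $w_n/(1-q_n)$, and $\log x\leqslant\sqrt x$, so
\[
(1-q_n)\,\mathcal{E}(\varpi_n^{\rm out})\leqslant\frac d2(1-q_n)\log\frac{Cw_n}{1-q_n}\leqslant C\sqrt{w_n(1-q_n)} .
\]
By \eqref{eq.outside} and the Cauchy--Schwarz inequality, $\esp[q_n\mathcal{E}(\varpi_n^{\rm in})]\geqslant\Delta_n-C/R$. Inserting \eqref{eq.maxent} in \eqref{eq.fatou}, we get $n\,\esp g_n\geqslant d/2+\Delta_n-C/R-o(1)$. As $R$ is arbitrary, this proves \eqref{eq.restoring}.

\lead{Conclusion.} By \eqref{eq.bound}, \eqref{eq.chain} and \eqref{eq.restoring},
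\[
\Delta_{n+1}=\Delta_n+\frac d2\log\Big(1+\frac1n\Big)-\esp g_n\leqslant\Delta_n-\frac{\Delta_n}n+o\Big(\frac1n\Big).
\]
Thus $n\Delta_{n+1}\leqslant(n-1)\Delta_n+o(1)$, and summing gives $\limsup\Delta_n\leqslant0$. Theorem~\ref{theo.bound} gives $\Info_n\leqslant\Info_n^{\max}\leqslant\Bound_n+\epsilon_n$, and all the claims follow.
\end{proof}

\begin{proof}[\underline{Proof of Corollary~\ref{cor.bvm}}]
Suppose that $\pi_n$ is within $\tau\leqslant1/4$ of $\No(m,(nM(\theta))^{-1})$ in total variation. Comparing the marginal distribution functions gives $\sqrt n\,|\widetilde\theta_n-m|\leqslant C\tau$, so the distance in \eqref{eq.bvm} is at most $C\tau$. Hence \eqref{eq.stability} implies \eqref{eq.bvm}.

\lead{A Gaussian substitute for $\theta$.} Draw $\theta^\flat$ from $\pi_n$, independently of $\theta$ given $\F_n$. Let $\mathbf X_n$ denote the data together with $\theta^\flat$, and put
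\[
\widehat M_n=M(\theta^\flat),\qquad\Gamma_n=\No\big(\widetilde\theta_n,(n\widehat M_n)^{-1}\big).
\]
The data have the same joint law with $\theta^\flat$ as with $\theta$, so $\TV(\pi_n,\Gamma_n)\to0$ in probability. Comparing with \eqref{eq.bvm} shows that $\widehat M_n-M(\theta)\to0$ in probability. Let $\bar\theta$ have law $\Gamma_n$ given $\mathbf X_n$. Then
\begin{align}\label{eq.coupling}
\TV\big(\text{law of }(\mathbf X_n,\theta),\ \text{law of }(\mathbf X_n,\bar\theta)\big)=\esp\TV(\pi_n,\Gamma_n)\to0 .
\end{align}

\lead{Conditioning on the parameter.} Let $\bar\pi_n$ be the marginal density of $\bar\theta$, which tends to $\pi$ in $L^1$ by \eqref{eq.coupling}. Put $\bar W_n=\sqrt n\,\widehat M_n(\bar\theta-\widetilde\theta_n)$. For $h\in\R^d$, the form of the Gaussian density gives
\[
\frac{\bar\pi_n(y-n^{-1/2}h)}{\bar\pi_n(y)}=\esp\Big[\exp\Big(h^\top\bar W_n-\frac12h^\top\widehat M_nh\Big)\,\Big|\,\bar\theta=y\Big].
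\]
Translations are continuous in $L^1$, so the left-hand side tends to $1$ in $\pi$-measure. Every subsequence therefore has a further subsequence along which the following hold for $\pi$-almost every $y$:
\begin{itemize}
\item the right-hand side tends to $1$ for every rational $h$;
\item the laws of $\mathbf X_n$ given $\theta=y$ and given $\bar\theta=y$ merge in total variation;
\item $\widehat M_n\to M(y)$ in probability under these laws.
\end{itemize}
Since $\widehat M_n$ is bounded, the first property at $2h$ makes $\exp(h^\top\bar W_n)$ uniformly integrable given $\bar\theta=y$. Its conditional expectation thus tends to $\exp(\frac12h^\top M(y)h)$ for every rational $h$. It follows that the conditional law of $\bar W_n$ converges weakly to $\No(0,M(y))$. By the last two properties, the law of $\sqrt n(\widetilde\theta_n-y)$ under $\proba_y$ converges weakly to $\No(0,M(y)^{-1})$ along the subsequence. Dominated convergence gives \eqref{eq.estimator}.
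\end{proof}

\begin{proof}[\underline{Proof of Proposition~\ref{prop.exception}}]
Let $z\in\R^3$ with $|z|=5$, and write $B(x,r)$ for open balls. Take $\Theta=B(0,2)\cup B(z,2)$, the uniform prior on $B(0,1)\cup B(z,1)$, $\theta_0=0$ and $U=B(0,1)$. Let $T=\overline{B(z,1)}\cup\{*\}$. The observations are Gaussian vectors of $\R^3$ with identity covariance. For $t\neq*$ the mean is $\theta$ on the first ball and $\theta-t$ on the second. For $t=*$ it is $0$ on the first ball and a fixed unit vector on the second. Assumptions (A1)--(A3) hold with $\lambda=\frac12(\delta_z+\delta_*)$.

Consider first the auxiliary rule $t_{n+1}=m_n$, where $m_0=z$ and $m_n=n^{-1}\sum_{i\leqslant n}(X_i+t_i)$, followed as long as $m_n\in B(z,1/2)$. Under $\proba_{\theta_0}$ the $X_i$ are i.i.d. standard Gaussian vectors, and
\[
m_n=z+\sum_{i=1}^n\frac{X_i}i,\qquad\sum_{i=1}^n|X_i+t_i-m_n|^2=\sum_{i=1}^n\Big(1-\frac1i\Big)|X_i|^2 .
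\]
The event $E$ that $m_n\in B(z,1/2)$ for all $n$ has positive probability. The following statements hold almost surely on $E$.

The integral over $B(z,1)$ of the likelihood ratio with respect to $\theta_0$ is of order $n^{-3/2}\exp(\frac12\sum_{i\leqslant n}|X_i|^2/i)$. It is bounded away from zero, because $\sum(|X_i|^2-3)/i$ converges. The integral over $U$ is at most $Cn^{-3/2}\exp(|\sum_{i\leqslant n}X_i|^2/(2n))$, which is $O(n^{-5/4})$ by the law of the iterated logarithm. Hence $r_n=\int_U\pi_n=O(n^{-5/4})$.

On each ball the posterior is a Gaussian distribution of covariance $\Id/n$ restricted to a convex set, so its covariance is at most $\Id/n$ \citep{Brascamp}. This gives $\sup_tG(\pi_n,t)\leqslant H_2(r_n)+3/(2n)=(3+o(1))/(2n)$. The posterior conditioned on $B(z,1)$ has entropy $\frac32\log(2\pi e/n)+o(1)$. Concavity and the entropy power inequality then give $G(\pi_n,m_n)\geqslant(3-o(1))/(2n)$.

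By Egorov's theorem, there are a deterministic sequence $\alpha_n\to0$ in $[0,1]$ and an event $E'\subset E$ of positive probability on which the auxiliary rule satisfies \eqref{eq.myopic} for all $n$. Our design follows the auxiliary rule until $m_n$ leaves $B(z,1/2)$ or fails to satisfy \eqref{eq.myopic}, and maximises $G(\pi_n,\cdot)$ from then on. It is asymptotically myopic, and $r_n\to0$ on $E'$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:piecewise}}\label{subsec:proof3}
\begin{proof}[\underline{Proof of Theorem~\ref{theo.piecewise}}]
We proceed in four steps.

\lead{Step 1: the assumptions and the matrix $M(\theta)$.} On compact sets of means and positive variances, the Hellinger distance between Gaussian distributions is equivalent to the Euclidean distance between their parameters. The function $\mu$ is Lipschitz in $\eta$ on bounded sets, uniformly in $t$, so (A1) holds. Let $\lambda$ be the uniform distribution on $T$. On \eqref{eq.identifiable}, the map $\eta\mapsto\mu(\eta,\cdot)\in L^2(\lambda)$ is injective and continuously differentiable. Its partial derivatives are among the linearly independent functions
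\[
1,\qquad t,\qquad(t-u_j)\one_{\{t\leqslant u_j\}},\qquad-\gamma_j\one_{\{t\leqslant u_j\}} .
\]
It is therefore bi-Lipschitz on compact sets, and (A3) holds. So Theorem~\ref{theo.myopic} and Corollary~\ref{cor.bvm} apply.

Any countable dense subset of $T$ can serve as $T_0$. Fix $\theta$ with no break-point in $T_0$. Near $\theta$, describe the straight line of the $j$-th free phase by its values at the two fixed abscissae $u_{j-1}$ and $u_j$. Since consecutive lines differ by $\gamma_j(t-u_j)$, these $2p$ values and $\sigma^2$ form a system of local coordinates. Its Jacobian matrix and the inverse of that matrix are bounded on $K$.

In these coordinates $I_t(\theta)$ is block diagonal, and its variance entry is always $1/(2\sigma^4)$. If $t=(1-x)u_{j-1}+xu_j$ lies in the $j$-th free phase and is not a break-point, the only other non zero block is the $j$-th one,
\begin{align}\label{eq.block}
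\frac1{\sigma^2}\begin{pmatrix}(1-x)^2&x(1-x)\\x(1-x)&x^2\end{pmatrix}.
\end{align}
If $t$ lies in a zero phase there is no other non zero block. The regression part of any matrix in $\Mset(\theta)$ thus has trace at most $\sigma^{-2}$. Under this constraint the determinant is largest at $(2p\sigma^2)^{-1}\Id_{2p}$. This value is attained in $\Mset(\theta)$, by giving weight $1/(2p)$ to the limits $x\to0$ and $x\to1$ in each free phase. It is therefore the regression part of $M(\theta)$.

To first order, the variation of $u_j$ is $-1/\gamma_j$ times the variation of the difference of the two adjacent lines at $u_j$. This gives the stated entries of $M(\theta)^{-1}$.

\lead{Step 2: the log-likelihood is asymptotically quadratic.} We use the notation of the proof of Corollary~\ref{cor.bvm}, and fix $h\in\R^d$. Given $\mathbf X_n$, the law of $\bar\theta+n^{-1/2}h$ has a density with respect to $\Gamma_n$ which is bounded in $L^2(\Gamma_n)$. By \eqref{eq.coupling}, for any measurable functions $\Phi_n$,
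\begin{align}\label{eq.shift}
\Phi_n(\mathbf X_n,\theta)\convproba0\quad\Longrightarrow\quad\Phi_n(\mathbf X_n,\theta+n^{-1/2}h)\convproba0 .
\end{align}
The ratio of $\pi_n$ to the density of $\Gamma_n$, evaluated at $\theta$, tends to $1$ in probability. By \eqref{eq.shift} the same is true at $\theta+n^{-1/2}h$. Moreover $\pi(\theta+n^{-1/2}h)/\pi(\theta)\to1$ in probability, by continuity of translations in $L^1$. Write $l_i(\theta)=\log f(X_i|t_i,\theta)$. Bayes' formula now gives
\begin{align}\label{eq.lan}
\Lambda_n(h):=\sum_{i=1}^n\big[l_i(\theta+n^{-1/2}h)-l_i(\theta)\big]=h^\top W_n-\frac12h^\top M(\theta)h+\pop(1),
\end{align}
where $W_n=\sqrt n\,M(\theta)(\widetilde\theta_n-\theta)$ is bounded in probability.

\lead{Step 3: proof of (ii).} Let $e_j$ be the unit vector of the coordinate $u_j$ in the parametrisation \eqref{eq.model}, and let $\tau_i=\sqrt n(t_i-u_j)$. For $x>0$, moving $u_j$ by $n^{-1/2}x$ changes $\mu(\eta,t_i)$ by $-\gamma_jn^{-1/2}(x-\tau_i^+)^+$. Hence
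\[
\sigma^2\Lambda_n(xe_j)=-\frac{\gamma_j}{\sqrt n}\sum_{i=1}^n\xi_i\,(x-\tau_i^+)^+-\frac{\gamma_j^2}{2n}\sum_{i=1}^n\big\{(x-\tau_i^+)^+\big\}^2 .
\]
The error $\xi_i$ is conditionally $\No(0,\sigma^2)$ given $\mathcal G_i=\sigma(\theta,\F_{i-1},t_i)$, and $\tau_i$ is $\mathcal G_i$-measurable. The first sum is thus a martingale, and $\esp\Lambda_n(xe_j)^2$ is bounded, locally uniformly in $x$.

Let $\psi$ be a smooth function with compact support in $(0,+\infty)$. Integration by parts gives
\[
\sigma^2\int\psi'''(x)\Lambda_n(xe_j)\ud x=-\gamma_jN_n+\frac{\gamma_j^2}n\sum_{i=1}^n\psi(\tau_i),\qquad N_n=\frac1{\sqrt n}\sum_{i=1}^n\xi_i\,\psi'(\tau_i).
\]
On the events $\{|W_n|\leqslant A\}$, for fixed $A$, the remainder in \eqref{eq.lan} at $h=xe_j$ is bounded in $L^2$, uniformly for $x$ in the support of $\psi$. Its integral against $\psi'''$ therefore tends to zero in probability. Polynomials of degree two integrate to zero against $\psi'''$. So the left-hand side is $\pop(1)$, and $|N_n|\leqslant C\sup|\psi|+\pop(1)$. Since $N_n$ has bounded fourth moments, and $\sigma^2$ is bounded below on $K$,
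\[
\limsup_{n\to+\infty}\esp\Big[\frac1n\sum_{i=1}^n\psi'(\tau_i)^2\Big]\leqslant C\limsup_{n\to+\infty}\esp N_n^2\leqslant C\sup|\psi|^2 .
\]

Let $\chi$ be smooth with compact support in $(0,+\infty)$, with $0\leqslant\chi\leqslant1$ and $\chi=1$ on $[1,2R+1]$. Apply the last inequality to $\omega^{-1}\chi(x)\sin\omega x$ and to $\omega^{-1}\chi(x)\cos\omega x$. The squares of their derivatives add up to $1$ on $[1,2R+1]$. Letting $\omega\to+\infty$, we find that the proportion of indices with $\tau_i\in[1,2R+1]$ tends to zero in probability. This proportion is a function of the data and of $\theta$, and \eqref{eq.shift} with $h=-(R+1)e_j$ gives (ii).

\lead{Step 4: proof of (i).} Fix $h$, and call the index $i$ \emph{near} if $t_i$ lies within $|h|n^{-1/2}$ of a break-point. This event belongs to $\mathcal G_i$, and by (ii) the expected number of near indices is $o(n)$. Given $\mathcal G_i$, the difference $l_i(\theta\pm n^{-1/2}h)-l_i(\theta)$ has mean and variance $O(1/n)$. The near indices thus contribute $\pop(1)$ to $\Lambda_n(\pm h)$.

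For the other indices, $l_i$ is smooth on the segment joining $\theta\pm n^{-1/2}h$, and
\[
l_i(\theta+n^{-1/2}h)+l_i(\theta-n^{-1/2}h)-2l_i(\theta)=\frac1nh^\top\nabla^2l_i(\theta)h+O\big(n^{-3/2}(1+\xi_i^2)\big).
\]
Given $\mathcal G_i$, the matrix $\nabla^2l_i(\theta)$ has mean $-I_{t_i}(\theta)$ and bounded variance. With $Q_n=n^{-1}\sum_{i\leqslant n}I_{t_i}(\theta)$, we obtain
\[
\Lambda_n(h)+\Lambda_n(-h)=-h^\top Q_nh+\pop(1).
\]
Comparing with \eqref{eq.lan} shows that $Q_n\to M(\theta)$ in probability.

Almost surely no $t_i$ is a break-point. Let $x_i\in[0,1]$ be the relative positions of the design points that fall in a given free phase. By \eqref{eq.block}, $n^{-1}\sum x_i(1-x_i)\to0$, while $n^{-1}\sum x_i^2$ and $n^{-1}\sum(1-x_i)^2$ both tend to $1/(2p)$, all in probability. The first limit says that all but $\pop(n)$ of these points are close to one end of the phase. The other two give the proportion at each end, which proves (i).
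\end{proof}

\subsection{Proofs of Section~\ref{sec:plugin}}\label{subsec:proof4}
\begin{proof}[\underline{Proof of Proposition~\ref{prop.mle}}]
By symmetry we may assume that $\gamma<0$, so that the true mean $A_0$ at $\ulow$ is positive. Let $t^*\in(\ulow,u)$ be the smallest pilot point above $\ulow$. For $A\in\R$ put $y_A(t)=A(\uupp-t)/(\uupp-\ulow)$. Let $\bar X_n$ be the average of the observations made at $\ulow$ up to time $n$.

For a small $\epsilon\in(0,A_0/2)$, let $E$ be the event that $|X_i-y_{A_0}(t_i)|\leqslant\epsilon$ at all pilot points $t_i>\ulow$, and that $|\bar X_n-A_0|\leqslant\epsilon$ for all $n\geqslant m$. The successive errors at $\ulow$ can be taken from an i.i.d. Gaussian sequence independent of the other pilot errors. All the running averages of such a sequence stay in $[-\epsilon,\epsilon]$ with positive probability. Hence $\proba_\theta(E)>0$.

We prove by induction that $\widehat u_n\geqslant u^*$ on $E$. At time $n\geqslant m$ we may assume that all the design points after the pilot lie in $\{\ulow\}\cup[u^*,\uupp]$. Suppose that a least squares fit has the form $t\mapsto c(v-t)^+$ with $v<u^*$. If $v<t^*$, the same fitted values are obtained with $v=t^*$ and another slope. We may therefore take $t^*\leqslant v<u^*$.

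Replace each observation at $\ulow$ by $\bar X_n$, which changes the sum of squares by a constant. The set $S=\{i\leqslant n,\ t_i\leqslant v\}$ contains only pilot points and points at $\ulow$. For $i\in S$ put
\[
r_i=X_i-c(v-t_i),\qquad z_i=X_i-y_{\bar X_n}(t_i).
\]
Then $z_i=0$ at $\ulow$ and $|z_i|\leqslant2\epsilon$ elsewhere, so $\sum_Sz_i^2\leqslant4m\epsilon^2$.

Optimality in $c$ gives $\sum_Sr_i(v-t_i)=0$. For $\epsilon$ small all the $X_i$, $i\in S$, are positive, and so $c>0$. Optimality with respect to an increase of $v$ then gives $\sum_Sr_i\leqslant0$. The affine function $a(t)=y_{\bar X_n}(t)-c(v-t)$ satisfies
\[
a(t_i)=r_i-z_i,\qquad a(v)\geqslant y_{A_0/2}(u^*)>0 .
\]
As $a(t)-a(v)$ is a multiple of $v-t$, we have $\sum_Sr_i\,a(t_i)=a(v)\sum_Sr_i\leqslant0$. This means that $\sum_Sa(t_i)^2\leqslant-\sum_Sz_i\,a(t_i)$, and the Cauchy--Schwarz inequality gives $\sum_Sa(t_i)^2\leqslant4m\epsilon^2$.

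In particular $|a|\leqslant2\epsilon\sqrt m$ at $\ulow$ and at $t^*$. Since $a$ is affine, $a(v)\leqslant4\epsilon\sqrt m\,(\uupp-\ulow)/(t^*-\ulow)$. This contradicts the lower bound on $a(v)$ as soon as $\epsilon$ is below a threshold which does not depend on $n$.
\end{proof}

\section{Technical results}\label{sec:technical}
\begin{theorem}[\citealp{DEFFL}]\label{theo.deffl}
There is a universal constant $\beta>0$ with the following property. Let $\Gamma$ be the standard Gaussian measure on $\R^d$. For every $g\in W^{1,2}(\Gamma)$ with $\int g^2\ud\Gamma=1$,
\[
\int|\nabla g|^2\ud\Gamma-\frac12\int g^2\log g^2\ud\Gamma\geqslant\beta\inf_{a\in\R^d,\,c\in\R}\int\big|g(x)-ce^{a^\top x}\big|^2\,\Gamma(\mathrm{d}x).
\]
\end{theorem}

We use this theorem for a compactly supported density $\rho$ with $\sqrt\rho\in W^{1,2}(\R^d)$, taking for $g^2$ its density with respect to $\Gamma$. Minimising over $c$ turns the infimum into $\inf_m(1-b_m^2)$, where $b_m$ is the Hellinger affinity between $\rho$ and $\No(m,\Id)$. The quantity $1-b_m^2$ dominates the squared total variation distance. Expanding the left-hand side and integrating by parts, we obtain, with $\kappa_0=2\beta$,
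\begin{align}\label{eq.lsi}
\kappa_0\inf_m\TV\big(\rho,\No(m,\Id)\big)^2\leqslant\frac12\tr J(\rho)-\frac d2+H(\rho)-\frac d2\log(2\pi e).
\end{align}

\begin{lemma}\label{lemma.M}
Under Assumptions (A1)--(A3), the matrix $M(\theta)$ is uniquely defined for $\pi$-almost every $\theta$, it is measurable, and $C^{-1}\Id\leqslant M(\theta)\leqslant C\,\Id$. For every design and every $i$,
\[
\tr\big(M(\theta)^{-1}I_{t_i}(\theta)\big)\leqslant d\qquad\proba\text{-a.s.}
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lemma.M}]
The function $I_t(\theta)$ is jointly measurable, because differentiability and the derivative can be expressed through countably many difference quotients. For each $t$, it is the almost everywhere limit of a sequence of functions $I_{t'}(\cdot)$ with $t'\in T_0$. So $I_t(\theta)\in\Mset(\theta)$ for almost every $\theta$.

By Fubini's theorem, for almost every $\theta$ in the open set $\{\pi>0\}$, this membership and differentiability at $\theta$ hold for $\lambda$-almost every $t$. Then $\int I_t(\theta)\lambda(\mathrm{d}t)$ belongs to $\Mset(\theta)$, and it is at least $4L^{-2}\Id$ by (A3) and dominated convergence. The set $\Mset(\theta)$ is compact and convex and $\log\det$ is strictly concave, so the maximiser exists and is unique. It is measurable by the measurable maximum theorem. Its eigenvalues are at most $4L^2$ and its determinant is bounded below, which gives the two-sided bound.

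Differentiating $\log\det$ along the segment from $M(\theta)$ to $A\in\Mset(\theta)$ gives $\tr(M(\theta)^{-1}A)\leqslant d$, which is the inequality of \citet{Kiefer}. Finally, $\theta$ has a density given $\F_{i-1}$ and $t_i$, so $I_{t_i}(\theta)\in\Mset(\theta)$ almost surely.
\end{proof}

\begin{lemma}\label{lemma.fisher}
Under Assumption (A1), let $\rho$ be a density with $\varphi=\sqrt\rho\in C_c^\infty(\Theta)$. For every design, $\sqrt{\rho_n}\in W^{1,2}(\R^d)$ almost surely, and
\[
\esp_\rho J(\rho_n)=J(\rho)+\sum_{i=1}^n\esp_\rho I_{t_i}(\theta).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lemma.fisher}]
Let $\nu_n$ be the measure on histories $(t_{1:n},x_{1:n})$ built from the design kernels and from $\nu$. The square root of the density of $\proba_\theta$ with respect to $\nu_n$ is $S_\theta^n=\prod_{i\leqslant n}s_{t_i,\theta}(x_i)$. Integrating out the observations one at a time, starting from the last, gives
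\begin{align}\label{eq.telescope}
\|S_\theta^n-S_{\theta'}^n\|^2=\sum_{i=1}^n\int S_\theta^{i-1}S_{\theta'}^{i-1}\,\|s_{t_i,\theta}-s_{t_i,\theta'}\|^2 ,
\end{align}
where the $i$-th integral is over the first $i-1$ experiments and over $t_i$. By (A1), the map $\theta\mapsto S_\theta^n\in L^2(\nu_n)$ is Lipschitz. It has a derivative $\dot S_\theta^n$ almost everywhere, which is also its weak derivative.

By Fubini's theorem, for almost every $\theta$ the maps $s_{t_i,\cdot}$ are $\proba_\theta$-almost surely differentiable at $\theta$. As $\theta'\to\theta$, the weight $S_\theta^{i-1}S_{\theta'}^{i-1}$ converges in $L^1$ to the density of $\proba_\theta$. Divide \eqref{eq.telescope} by $|\theta-\theta'|^2$ and let $\theta'$ tend to $\theta$ along a line. Bounded convergence gives
\[
4\int\dot S_\theta^n(\dot S_\theta^n)^\top\ud\nu_n=\sum_{i=1}^n\esp_\theta I_{t_i}(\theta)\qquad\text{for almost every }\theta .
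\]

Testing against a countable dense family of smooth functions and using Fubini's theorem, we see that for $\nu_n$-almost every history the function $\theta\mapsto\varphi(\theta)S_\theta^n$ lies in $W^{1,2}(\R^d)$, with gradient $S_\theta^n\nabla\varphi+\varphi\dot S_\theta^n$. This function is $\sqrt{\rho_n}$ times the square root of the marginal density of the history. Therefore
\[
\esp_\rho J(\rho_n)=4\iint\big(S_\theta^n\nabla\varphi+\varphi\dot S_\theta^n\big)\big(S_\theta^n\nabla\varphi+\varphi\dot S_\theta^n\big)^\top\ud\nu_n\ud\theta .
\]
The cross terms vanish because $\|S_\theta^n\|=1$, and the result follows.
\end{proof}

\begin{lemma}\label{lemma.crude}
Under Assumptions (A1) and (A2), let $\rho$ be a density supported in $K$ and bounded by $b$. For every design and every $n\geqslant1$,
\[
\esp_\rho H(\rho_n)\geqslant-\frac d2\log n-\Big(1+\frac d2\Big)\log b-C .
\]
\end{lemma}

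\begin{proof}[Proof of Lemma~\ref{lemma.crude}]
Fix a density $\rho^\sharp$ which is bounded below on $K$ and whose square root is in $C_c^\infty(\Theta)$. The Gagliardo--Nirenberg inequality \citep{Nirenberg} states that $\int|g|^{2+4/d}\leqslant C\int|\nabla g|^2$ for all $g\in W^{1,2}(\R^d)$ with $\int g^2=1$. With Lemma~\ref{lemma.fisher} it gives
\[
\esp_\rho\big[\rho_n^\sharp(\theta)^{2/d}\big]\leqslant Cb\,\esp_{\rho^\sharp}\int(\rho_n^\sharp)^{1+2/d}\leqslant Cb\,\esp_{\rho^\sharp}\tr J(\rho_n^\sharp)\leqslant Cbn .
\]
The mutual information under $\rho$ is at most the average divergence from $\proba_\theta$ to any fixed law of the data. Taking for this law the marginal under $\rho^\sharp$, and using Jensen's inequality, we get
\[
H(\rho)-\esp_\rho H(\rho_n)\leqslant\esp_\rho\log\frac{\rho_n^\sharp(\theta)}{\rho^\sharp(\theta)}\leqslant C+\frac d2\log(bn).
\]
It remains to note that $H(\rho)\geqslant-\log b$.
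\end{proof}

\begin{lemma}\label{lemma.gain}
Fix $t\in T$ and $R>0$, and suppose that $s_{t,\cdot}$ is differentiable at $\theta\in\Theta$. Let $(P_n)$ be any sequence of probability measures on $\{|h|\leqslant R\}$, and let $P_n^\circ$ be the image of $P_n$ under $h\mapsto\theta+n^{-1/2}h$. Then
\[
\liminf_{n\to+\infty}\Big[nG(P_n^\circ,t)-\frac12\tr\big(I_t(\theta)\cov(P_n)\big)\Big]\geqslant0 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lemma.gain}]
Since $s_{t,\theta\pm h}\geqslant0$, the derivative $\dot s_{t,\theta}$ vanishes almost everywhere on $\{s_{t,\theta}=0\}$. Let $\ell=2\dot s_{t,\theta}/s_{t,\theta}$ be the score, and let $\esp_0$ denote expectation under $f(\cdot|t,\theta)$. Then $I_t(\theta)=\esp_0\ell\ell^\top$ and, uniformly in $|h|\leqslant R$,
\[
f(\cdot|t,\theta+n^{-1/2}h)=f(\cdot|t,\theta)\,(1+n^{-1/2}h^\top\ell)+o(n^{-1/2})\qquad\text{in }L^1(\nu).
\]

Let $b$ be a bounded measurable function from the sample space to $\R^d$, and let $\bar h_n$ be the mean of $P_n$. Put $\Psi(h,x)=n^{-1/2}(h-\bar h_n)^\top b(x)$. Under the joint law of $h$ and the observation, $\Psi$ has expectation $n^{-1}\{\tr(\cov(P_n)\,\esp_0b\ell^\top)+o(1)\}$. Under the product of the marginals, $\Psi$ is centred and uniformly $O(n^{-1/2})$, so $e^\Psi$ has expectation $1+(2n)^{-1}\{\tr(\cov(P_n)\,\esp_0bb^\top)+o(1)\}$.

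The mutual information is the divergence between these two laws. The variational inequality $\KL(P,Q)\geqslant\int\Psi\ud P-\log\int e^\Psi\ud Q$ therefore gives
\[
nG(P_n^\circ,t)\geqslant\tr\Big(\cov(P_n)\Big[\esp_0b\ell^\top-\frac12\esp_0bb^\top\Big]\Big)-o(1).
\]
The covariance matrices are bounded, so it suffices to let $b$ tend to $\ell$ in quadratic mean.
\end{proof}

\end{document}
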